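# A short proof of consistency of the Hannig–Lee estimator of Kullback–Leibler discrepancy in Poisson regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Szkutnik and Grzyb on ratio consistency of the Hannig–Lee estimator of Kullback–Leibler discrepancy. As in that theorem, the regression function is Lipschitz and bounded away from zero, and the kernel is compactly supported, symmetric and unimodal. The proof needs no truncation, and so it also removes the logarithmic factors from the condition on the bandwidth.

*Keywords:* Kullback–Leibler discrepancy; Poisson regression; Kernel estimator; Ratio consistency

## 1. Introduction

Hannig and Lee (2006) considered kernel smoothing of independent counts $y_j\sim\mathcal P(f_j)$, $j=0,\dots,n-1$, where $f_j=f(j/n)$ for an unknown positive function $f$ on $[0,1)$. The grid is regarded as a circle, so indices are read modulo $n$. Given a kernel $K$ and a bandwidth $h$, put $K_h(\cdot)=h^{-1}K(\cdot/h)$ and

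$$\hat f_j=\sum_m w_m y_{j+m},\qquad w_m=\frac{K_h(m/n)}{\sum_\ell K_h(\ell/n)}.$$

The loss of this estimator is measured by the Kullback–Leibler (KL) discrepancy

$$\Delta=\Delta_{KL}(\hat f,f)=\frac1n\sum_{j=0}^{n-1}D_j,\qquad D_j=f_j\,l(\hat f_j/f_j),$$

where $l(y)=1-y+y\log y\ge0$ and $0\log0=0$. For estimation of KL losses in other settings, see Deledalle (2017).

To choose $h$, Hannig and Lee minimize an estimator of $\Delta$ built from the lumped counts $y_j^k=\sum_{|m|\le k}y_{j+m}$, where $k$ is a positive integer. With $N=2k+1$, let

$$\alpha_j^k=\left\{\log\frac{y_j^k}{N}+\frac1{2y_j^k}-\frac{1.36177}{(y_j^k)^2}+\frac{2.15204}{(y_j^k)^3}\right\}I_{\{y_j^k>0\}}-\{\log N+2.10898\}I_{\{y_j^k=0\}},$$

$$\beta_j^k=\left\{\frac{y_j^k}{N}\log\frac{y_j^k}{N}-\frac1{2N}\right\}I_{\{y_j^k>0\}},\qquad W=\sum_{|m|\le k}w_m,\qquad R_j=\hat f_j-\sum_{|m|\le k}w_my_{j+m}.$$

Their estimator is

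$$\hat\Delta=\hat\Delta^k_{KL}(h)=\frac1n\sum_{j=0}^{n-1}\left\{y_j-\hat f_j+\hat f_j\log\hat f_j-W\beta_j^k-\alpha_j^kR_j\right\}.$$

Write $b$ for the number of grid points in the support of $K_h$. Under regularity conditions on $f$ and $K$, Hannig and Lee (2006) stated that $(\hat\Delta-\Delta)/\Delta\to0$ in probability when $k<b<n$ tend to infinity and

$$b=\mathrm o(\min\{n^{1/3},k^2\}).\tag{1}$$

Szkutnik and Grzyb (2012) found a gap in the argument: it bounds $l(y)$ from below by a positive multiple of $(y-1)^2$, which fails for large $y$. They repaired it by truncating the counts at a level of order $\log n$, and proved the conclusion under the stronger condition

$$b\log n=\mathrm o(\min\{(n\log n)^{1/3},k^2\}).\tag{2}$$

Their proof needs an exponential tail bound for the largest count and an estimate of the truncation error. It also relies on the original paper for the bias and variance calculations.

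In the next section we prove the theorem under (1), and hence under (2), without using any result of either paper. We keep the outline of Hannig and Lee, namely a lower bound for $E\Delta$, bias and variance bounds, and Chebyshev's inequality. The simplification comes from the *cubic* Taylor polynomial of $l$. It lies below $l$ on the whole half-line, so nothing has to be truncated. The same polynomial gives the mean of $\beta_j^k$, and the mean of $\alpha_j^k$ then follows from the Poisson identity of Chen (1975) and Hudson (1978).

These tools are known. Adell et al. (2010, Proposition 1) combine Taylor polynomials of odd degree with the same identity to bound $E\log(Y+1)$ for a Poisson variable $Y$, and Lemma 1 below is a variant of their calculation. Polynomial bounds for $l$ also appear in Harremoës and Matúš (2020, Appendix A).

## 2. Results

The proof rests on the inequality

$$0\le l(1+u)-\frac{u^2}2+\frac{u^3}6\le\frac{u^4}3,\qquad u\ge-1.\tag{3}$$

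Indeed, $l^{(4)}(y)=2/y^3$, so for $u>-1$ Taylor's formula shows that the middle expression equals $\frac{u^4}{3}\int_0^1\left(\frac{1-t}{1+tu}\right)^3dt$, and the integrand lies in $[0,1]$. The case $u=-1$ follows by continuity.

Below, the constants in $\mathrm O(\cdot)$ depend on $f$ only.

**Lemma 1.** *Let $f$ be bounded away from zero and infinity, let $N\le n$, and put $\theta_j=Ey_j^k/N$. Then*

$$E\alpha_j^k=\log\theta_j+\mathrm O(k^{-2}),\qquad E\beta_j^k=\theta_j\log\theta_j+\mathrm O(k^{-2}),\qquad E(\alpha_j^k)^2+E(\beta_j^k)^2=\mathrm O(1).$$

**Proof.** Drop the indices and write $Y=y_j^k\sim\mathcal P(\lambda)$, where $\lambda=N\theta\asymp k$. The central moments of $Y$ of orders 2, 3 and 4 are $\lambda$, $\lambda$ and $3\lambda^2+\lambda$. Thus (3) gives $E\,l(Y/\lambda)=1/(2\lambda)+\mathrm O(k^{-2})$, and

$$E\beta=\theta\left\{\log\theta+E\,l(Y/\lambda)-\frac{1-e^{-\lambda}}{2\lambda}\right\}=\theta\log\theta+\mathrm O(k^{-2}).$$

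Next, put

$$g(y)=\log\frac{y+1}{N}-\frac1{2(y+1)},$$

so that $N\beta=Yg(Y-1)$ when $Y\ge1$. The Poisson identity $yP(Y=y)=\lambda P(Y=y-1)$ yields

$$Eg(Y)=\frac{E\beta}{\theta}=\log\theta+\mathrm O(k^{-2}),\qquad E\frac1{(Y+1)^2}\le E\frac2{(Y+1)(Y+2)}\le\frac2{\lambda^2}.\tag{4}$$

The difference $\alpha-g(Y)$ is an absolute constant when $Y=0$, and otherwise it equals

$$\frac1{2Y}+\frac1{2(Y+1)}-\log\left(1+\frac1Y\right)+\mathrm O(Y^{-2})=\mathrm O(Y^{-2}).$$

Hence $\alpha=g(Y)+\mathrm O((Y+1)^{-2})$, and (4) gives the formula for $E\alpha$.

Finally, $|\log x|\le x+1/x$ implies

$$|\alpha|\le \frac YN+\frac N{Y+1}+\mathrm O(1),\qquad |\beta|\le\left(\frac YN\right)^2+2.$$

Both bounds have second moments $\mathrm O(1)$, by (4) and because $E(Y/N)^4=\mathrm O(1)$. $\square$

Since (2) implies (1), the following result contains Theorem 1 of Szkutnik and Grzyb (2012).

**Theorem 1.** *Let $f$ be Lipschitz, with $0<M_2\le f\le M_1<\infty$, and let $K$ be a compactly supported, symmetric and unimodal kernel. If $k<b<n$ tend to infinity and (1) holds, then*

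$$\frac{\hat\Delta^k_{KL}(h)-\Delta_{KL}(\hat f,f)}{\Delta_{KL}(\hat f,f)}\xrightarrow{P}0.$$

**Proof.** By (1), we may assume that $2b<n$. The assumptions on $K$ give

$$\hat f_j=\sum_{|m|<b/2}w_my_{j+m},\qquad w_m\ge0,\qquad\sum_{|m|<b/2}w_m=1.\tag{5}$$

In particular, $\mu_j=E\hat f_j$ lies in $[M_2,M_1]$, and $\sum_m w_m^2\ge1/b$ by the Cauchy–Schwarz inequality.

*Lower bound.* Put $U=(\hat f_j-\mu_j)/(1+M_1)$. Then $1+U$ lies between $1$ and $\hat f_j/\mu_j$, and $l$ increases as its argument moves away from $1$. The usual bias–variance decomposition of KL loss, which is immediate from the definition of $l$, therefore gives

$$ED_j=f_j\,l(\mu_j/f_j)+\mu_jE\,l(\hat f_j/\mu_j)\ge M_2E\,l(1+U).$$

Second and third central moments are additive over independent summands, so

$$EU^p=\sum_m\left(\frac{w_m}{1+M_1}\right)^pf_{j+m},\qquad p=2,3.$$

Thus $EU^3\le EU^2$, and (3) gives $E\,l(1+U)\ge EU^2/3$. Consequently,

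$$E\Delta\ge\frac cb,\qquad c=\frac{M_2^2}{3(1+M_1)^2}.\tag{6}$$

*Bias.* We have $\hat\Delta-\Delta=n^{-1}\sum_jZ_j$, where

$$Z_j=y_j-f_j+\hat f_j\log f_j-W\beta_j^k-\alpha_j^kR_j.$$

Let $\omega_j=\max_{|m|\le b}|f_{j+m}-f_j|$. The numbers $\mu_j$ and $\theta_j$ are within $\omega_j$ of $f_j$, and $ER_j$ is within $\omega_j$ of $(1-W)f_j$. Moreover, $\alpha_j^k$ and $R_j$ are independent, since they involve disjoint sets of counts. By Lemma 1,

$$EZ_j=\{1-W-(1-W)\}f_j\log f_j+\mathrm O(\omega_j+k^{-2})=\mathrm O(\omega_j+k^{-2}).$$

The Lipschitz condition gives $\omega_j=\mathrm O(b/n)$ for $b\le j<n-b$, and $\omega_j\le M_1$ for the other $2b$ indices. Hence

$$E(\hat\Delta-\Delta)=\mathrm O(b/n+k^{-2}).\tag{7}$$

*Variance.* By (5) and Jensen's inequality, $E\hat f_j^{\,4}=\mathrm O(1)$. Since $\log y\le y-1$ implies $l(y)\le(y-1)^2$, we get $ED_j^2=\mathrm O(1)$. Also $EZ_j^2=\mathrm O(1)$, by Lemma 1, the independence of $\alpha_j^k$ and $R_j$, and the bounds $0\le R_j\le\hat f_j$. Both $D_j$ and $Z_j$ are functions of $y_{j-b},\dots,y_{j+b}$. The variances of $\sum_jD_j$ and $\sum_jZ_j$ are therefore sums of at most $(4b+1)n$ non-zero covariances, each $\mathrm O(1)$, and so

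$$\operatorname{Var}\Delta=\mathrm O(b/n),\qquad\operatorname{Var}(\hat\Delta-\Delta)=\mathrm O(b/n).\tag{8}$$

For $0<\varepsilon\le1$, Chebyshev's inequality and (6)–(8) now give

$$\begin{aligned}P(|\hat\Delta-\Delta|\ge\varepsilon\Delta)&\le P\left(|\Delta-E\Delta|\ge\frac c{2b}\right)+P\left(|\hat\Delta-\Delta|\ge\frac{\varepsilon c}{2b}\right)\\&=\varepsilon^{-2}\,\mathrm O\left(\frac{b^3}n+\frac{b^2}{k^4}\right).\end{aligned}$$

The event on the left includes $\{\Delta=0\}$, and the right hand side tends to zero by (1). $\square$

The kernel enters the proof only through (5), so the theorem holds for any deterministic weights with that property. For a fixed kernel one has $b\asymp nh$, and (1) becomes $nh=\mathrm o(\min\{n^{1/3},k^2\})$, the condition originally stated by Hannig and Lee (2006).

## References

Adell, J.A., Lekuona, A., Yu, Y., 2010. Sharp bounds on the entropy of the Poisson law and related quantities. IEEE Transactions on Information Theory 56, 2299–2306.

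Chen, L.H.Y., 1975. Poisson approximation for dependent trials. Annals of Probability 3, 534–545.

Deledalle, C.-A., 2017. Estimation of Kullback–Leibler losses for noisy recovery problems within the exponential family. Electronic Journal of Statistics 11, 3141–3164.

Hannig, J., Lee, T.C.M., 2006. On Poisson signal estimation under Kullback–Leibler discrepancy and squared risk. Journal of Statistical Planning and Inference 136, 882–908.

Harremoës, P., Matúš, F., 2020. Bounds on the information divergence for hypergeometric distributions. arXiv:2002.03002.

Hudson, H.M., 1978. A natural identity for exponential families with applications in multiparameter estimation. Annals of Statistics 6, 473–484.

Szkutnik, Z., Grzyb, Ł., 2012. A note on consistent estimation of Kullback–Leibler discrepancy in Poisson regression. Journal of Statistical Planning and Inference 142, 1619–1622.
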